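# Second-Order Limits of Smoothing Methods for Mathematical Programs with Symmetric Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing methods replace a conic complementarity constraint by a smooth equation built from a scalar kernel. For second-order cones and other symmetric cones, limits of the resulting KKT points are known to be C-stationary under suitable conditions. This is a weak conclusion when strict complementarity fails.

We consider problems with $C^2$ data and approximate KKT points whose reduced Hessians are uniformly bounded below. For the Chen–Harker–Kanzow–Smale (CHKS) kernel, under the linear independence constraint qualification (LICQ), we prove that the limits satisfy an explicit condition, which we call R-stationarity. It implies M-stationarity, and is strictly stronger for nonpolyhedral cones. The condition is exact: every multiplier it admits occurs in some smooth problem. We also prove that, for any nonpolyhedral symmetric cone, the CHKS kernel is the only convex $C^1$ kernel, up to shifts and scaling, for which limits of local minimizers are always M-stationary under LICQ. Without LICQ, an elastic variant of CHKS smoothing yields M-stationarity when the multipliers are bounded.

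## Contents

1. Introduction
2. Preliminaries
3. Smoothing method for problem $\mathrm P_0$
4. Optimality conditions at limit points
5. Choice of the kernel
6. Concluding remarks

## 1 Introduction

A complementarity constraint over a cone requires two vectors to lie in the cone and to be orthogonal. Such constraints appear when a conic lower-level problem, such as a robust linear program, is replaced by its KKT system. The feasible set is then nonsmooth, and several notions of stationarity are in use. In increasing order of strength, the principal ones are Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity [3, 17].

For the nonnegative orthant, smoothing methods are well understood [5]. Fukushima and Pang [8], and Scholtes [14] for a relaxation method, showed that second-order conditions on the subproblems improve the stationarity of the limit. We adopt that idea here. Recent work treats vertical complementarity constraints, which are also polyhedral [15].

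Less is known for curved cones. Ejiri [4, Theorem 4] applied the Chen–Mangasarian smoothing functions [2, 7] to second-order cones and obtained C-stationarity, assuming that the multipliers accumulate. Yan and Fukushima [16] obtained C-stationarity for symmetric cones. The approximation methods of Zhu, Zhang, Zhou and Yang [18] give C-stationarity under LICQ, and S-stationarity under an additional strict complementarity condition. Outside the class of smoothing methods, M-stationarity can be reached by keeping the nonsmooth set in the subproblems [9]. An augmented Lagrangian method aimed at the KKT conditions of the convex-cone reformulation is studied in [10].

In this paper we examine smoothing over an arbitrary symmetric cone, with $C^2$ data and a lower bound on the reduced Hessians. No strict complementarity is assumed.

- Under LICQ, CHKS smoothing has R-stationary limits (Theorem 1). For nonpolyhedral cones this goes beyond M-stationarity.
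- No smaller set of multipliers can be used in that theorem (Theorem 2).
- An elastic variant has M-stationary limits under the multiplier hypothesis of [4], or under a constraint qualification weaker than LICQ (Theorem 3).
- On a nonpolyhedral cone, every convex $C^1$ kernel other than a shifted or rescaled CHKS kernel can miss M-stationarity, even under LICQ and with exact local minimizers (Theorem 4). The two kernels suggested in [4] therefore behave differently.

Section 2 introduces the problem and the stationarity concepts, and Section 3 describes the method. The convergence theorems are in Section 4 and the classification of kernels is in Section 5. Section 6 discusses limitations.

## 2 Preliminaries

### 2.1 The problem

Let $V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, an associative inner product, and cone of squares $\mathcal K$. Put
$$\Omega:=\{(y,\eta)\in\mathcal K\times\mathcal K\mid\langle y,\eta\rangle=0\}.$$
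We study
$$\mathrm P_0:\quad\min\ f(v)\quad\text{s.t.}\quad G(v)\le0,\quad H(v)=0,\quad F(v)\in\Omega,$$
where $v$ ranges over a Euclidean space and $f,G,H,F$ are $C^2$. The problem of [4] has this form, with $\mathcal K$ a product of second-order cones, $v=(x,y,\eta,\zeta)$ and $F(v)=(y,\eta)$. The symbol $\nabla$ denotes the adjoint of the derivative.

### 2.2 Jordan algebra associated with the cone

Define $L(x)z:=x\circ z$, $Q(x):=2L(x)^2-L(x^2)$ and
$$D(p,q):=2\bigl(L(p\circ q)+L(p)L(q)-L(q)L(p)\bigr).$$
For symmetric matrices, $Q(x)z=xzx$ and $D(p,q)z=pqz+zqp$. Let $\mathfrak g$ be the linear span of the operators $D(p,q)$. It contains every $L(x)$, including the identity $I$. We use the following standard facts [6, 11].

**Property 1.**

1. Every $x$ has a spectral decomposition $x=\sum x_ic_i$ in a Jordan frame $\{c_i\}$. The frame gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. On $V_{ij}$, the operators $L(x)$ and $Q(x)$ are multiplication by $(x_i+x_j)/2$ and $x_ix_j$. For vectors in Peirce spaces, $\langle u,u'\circ u''\rangle$ vanishes unless their index pairs have the form $\{i,j\},\{j,l\},\{l,i\}$.
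2. Each $Q(x)$ maps $\mathcal K$ into itself. For an idempotent $c$, $Q(c)$ is the orthogonal projection onto a subalgebra $V(c)$ with unit $c$. If $c\ne0$ lies in a simple ideal, then $V(c)$ is simple.
3. The cone $\mathcal K$ is nonpolyhedral exactly when some simple ideal has rank at least two. A simple algebra of rank two is isomorphic to the algebra of a second-order cone $\mathcal K^n$, $n\ge3$.
4. The identity component $\mathcal A$ of the automorphism group of $V$ is a compact group of isometries. It is transitive on the ordered Jordan frames of each simple ideal. In particular, the primitive idempotents of a simple algebra form a connected analytic manifold.
5. Let $T=\exp X$ with $X\in\mathfrak g$, or $T=Q(w)$ with $w\in\operatorname{int}\mathcal K$. Then $T\mathcal K=\mathcal K$, $(Tx)^{-1}=T^{-*}x^{-1}$ for invertible $x$, and $TD(p,q)T^{-1}=D(Tp,T^{-*}q)$.
6. $D(p,q)^2=D(Q(p)q,q)+2Q(p)Q(q)$.

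We write $u_{ij}$ for the component of $u$ in $V_{ij}$.

Suppose that frames converge, $c_i^k\to c_i$. By item 4, there are $O_k\in\mathcal A$ with $O_kc_i^k=c_i$. Along a subsequence $O_k\to O$, and after replacing $O_k$ by $O^{-1}O_k$ we have $O_k\to I$. Applying $O_k$ to a sequence of vectors does not change its limit. We call this operation *fixing the frame*.

### 2.3 Stationarity concepts

A pair $(y,\eta)$ belongs to $\Omega$ exactly when $y$ and $\eta$ have a common frame with $y_i,\eta_i\ge0$ and $y_i\eta_i=0$. Its *degenerate idempotent* $c$ is the sum of the $c_i$ with $y_i=\eta_i=0$. The nonzero components of $c$ in the simple ideals of $V$ are its *blocks*.

Let $S(y,\eta)$ be the dual of the Bouligand tangent cone of $\Omega$ at $(y,\eta)$. Let $M(y,\eta)$ be the outer limit of $S(y',\eta')$ as $(y',\eta')\to(y,\eta)$ in $\Omega$. Thus $-S$ and $-M$ are the regular and limiting normal cones. For arbitrary $y,\eta\in V$, put
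$$W(y,\eta):=\{(a,b)\mid y\circ a=\eta\circ b\}.$$
In a common frame, this equation reads
$$(y_i+y_j)a_{ij}=(\eta_i+\eta_j)b_{ij}.\tag{1}$$

**Definition 1.** For $(y,\eta)\in\Omega$, the set $R(y,\eta)$ consists of the pairs $(a,b)\in W(y,\eta)$ such that, for every block $c'$, the vectors $a':=Q(c')a$ and $b':=Q(c')b$ satisfy
$$a'\in\mathcal K,\ \ Q(a')b'\in\mathcal K\qquad\text{or}\qquad b'\in\mathcal K,\ \ Q(b')a'\in\mathcal K.\tag{2}$$

A feasible point $v$ is *S-, R- or M-stationary* if
$$\nabla f(v)+\nabla G(v)\nu+\nabla H(v)\xi-\nabla F(v)(a,b)=0,\qquad\nu\ge0,\quad\nu^\top G(v)=0\tag{3}$$
holds with $(a,b)$ in $S(F(v))$, $R(F(v))$ or $M(F(v))$, respectively.

Let $P_{\mathcal K}$ be the projection onto $\mathcal K$. The inclusion $(a,b)\in M(y,\eta)$ means that $b$ belongs to the coderivative $D^*P_{\mathcal K}(y-\eta)(a+b)$. By [13, Theorem 9.62], $b=B^*(a+b)$ for some $B$ in the Clarke Jacobian of $P_{\mathcal K}$ at $y-\eta$. Hence M-stationarity implies the C-stationarity system (17) of [4].

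The next proposition compares the four sets. Formulas equivalent to (4) are known for second-order and semidefinite cones [3, 17].

**Proposition 1.** *At a point of $\Omega$ with degenerate idempotent $c$,*
$$S=\{(a,b)\in W\mid Q(c)a\in\mathcal K,\ Q(c)b\in\mathcal K\},\tag{4}$$
*and $S\subseteq R\subseteq M\subseteq W$. If $\mathcal K$ is nonpolyhedral, then $R(0,0)\ne M(0,0)$.*

*Proof.* The curve $(e^{tL(u)}y,e^{-tL(u)}\eta)$ lies in $\Omega$ for every $u\in V$. So do $(y+tu,\eta)$ and $(y,\eta+tu)$ for $t\ge0$ and $u\in\mathcal K\cap V(c)$. Their velocities give the inclusion $\subseteq$ in (4).

Conversely, a tangent vector $(\dot y,\dot\eta)$ satisfies $y\circ\dot\eta+\eta\circ\dot y=0$ and $Q(c)\dot y,Q(c)\dot\eta\in\mathcal K$. By (1), its Peirce components outside $V(c)$ are orthogonal to those of any $(a,b)\in W$. Hence
$$\langle(a,b),(\dot y,\dot\eta)\rangle=\langle Q(c)a,Q(c)\dot y\rangle+\langle Q(c)b,Q(c)\dot\eta\rangle.\tag{5}$$
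This proves (4). The inclusions $S\subseteq R$ and $M\subseteq W$ follow.

To prove $R\subseteq M$, we treat each simple ideal separately and assume the first alternative in (2). Choose the frame so that it also diagonalizes $a'$. Let $I_0$ be the set of degenerate indices at which $a'$ has eigenvalue zero. For $i\in I_0$, replace $y_i$ by $t>0$, and replace $b_{ij}=0$ by $ta_{ij}/\eta_j$ whenever $\eta_j>0$. Equation (1) is preserved. The new degenerate idempotent is the support $\bar c$ of $a'$, and $Q(a')b'\in\mathcal K$ implies $Q(\bar c)b'\in\mathcal K$. The modified multiplier is therefore in $S$ at the modified point. Letting $t\downarrow0$ gives $(a,b)\in M$.

If $\mathcal K$ is nonpolyhedral, take a frame with $V_{12}\ne\{0\}$ and $0\ne a\in V_{12}$. Then $(a,a)\in S(tc_1,tc_2)$ for $t>0$, so $(a,a)\in M(0,0)$. Since $a$ has trace zero, $a\notin\mathcal K$, and (2) fails. □

## 3 Smoothing method for problem $\mathrm P_0$

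A *kernel* is a convex $C^1$ function $g:\Re\to\Re$ with $g'(-\infty)=0$ and $g'(+\infty)=1$. This class contains the one used in [4]. For $z=\sum z_ic_i$ and $\mu>0$, define
$$P_{\mathcal K,\mu}(z):=\sum\mu g(z_i/\mu)c_i,\qquad\Phi_\mu(y,\eta):=y-P_{\mathcal K,\mu}(y-\eta).$$
As $\mu\downarrow0$, $P_{\mathcal K,\mu}$ converges to $P_{\mathcal K}$ locally uniformly. We call $g$ *hyperbolic* if
$$g(t)=\beta+\tfrac12\Bigl(t-\alpha+\sqrt{(t-\alpha)^2+4\gamma}\Bigr),\qquad\alpha,\beta\in\Re,\quad\gamma>0.$$
The CHKS kernel has $\alpha=\beta=0$ and $\gamma=1$.

For $\tau\ge0$, consider
$$\mathrm P_{\mu,\tau}:\quad\min_{v,r}\ f(v)+\tfrac12\|r\|^2\quad\text{s.t.}\quad G(v)\le0,\quad H(v)=0,\quad\Phi_\mu(F(v)+\tau r)=0.$$
For $\tau=0$ we drop $r$ and obtain the problem $\mathrm P_\mu$ of [4, 16]. For $\tau>0$, the vector $r\in V\times V$ is an elastic variable, a device used for the orthant in [1]. The Lagrangian is
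$$\mathcal L:=f(v)+\tfrac12\|r\|^2+\nu^\top G(v)+\xi^\top H(v)-\langle\sigma,\Phi_\mu(F(v)+\tau r)\rangle.$$

Let $g$ be hyperbolic, so that $\Phi_\mu$ is $C^\infty$. The method takes $\mu_k\downarrow0$, $\tau_k\to0$ and $\varepsilon_k\to0$, and computes points $(v^k,r^k)$ with multipliers $(\nu^k,\xi^k,\sigma^k)$. We consider a subsequence with $v^k\to v^*$, and put
$$\mathcal I_k:=\{i\mid G_i(v^k)\ge-\varepsilon_k\},\qquad\mathcal I_*:=\{i\mid G_i(v^*)=0\}.$$

**A 1.** *At the $k$th point, $\|\nabla\mathcal L\|$, $\|H\|$, $\|\Phi_{\mu_k}\|$ and all $G_i$ are at most $\varepsilon_k$. Moreover, $\nu^k\ge0$, $\nu_i^k=0$ for $i\notin\mathcal I_k$, and $\{r^k\}$ is bounded.*

**A 2.** *There is $\Gamma\ge0$, independent of $k$, such that $\nabla^2\mathcal L[d,d]\ge-\Gamma\|d\|^2$ at the $k$th point for every $d$ annihilated by the derivatives of the equality constraints and of $G_i$, $i\in\mathcal I_k$.*

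No relation between $\varepsilon_k$ and $\mu_k$ is required, and $\Gamma$ need not be small. Some second-order condition is indispensable. For $\mathcal K=\Re_+$ and $f=-y-\eta$, CHKS smoothing has the KKT points $y=\eta=\mu$, whose limit is not M-stationary.

Our constraint qualifications concern the system
$$\nabla G(v^*)\nu+\nabla H(v^*)\xi-\nabla F(v^*)(a,b)=0,\qquad\nu_i=0\ \ (i\notin\mathcal I_*).\tag{6}$$

**A 3 (LICQ).** *System (6) has no nonzero solution with $(a,b)\in W(F(v^*))$.*

**A 4.** *System (6) has no nonzero solution with $\nu\ge0$ and $(a,b)\in M(F(v^*))$.*

For the orthant, A3 is the usual MPCC-LICQ. Assumption A4 follows from A3. It also follows from the hypotheses of [4, Theorem 3], which exclude even nonzero solutions of Clarke type.

Changing $\alpha,\beta,\gamma$ only rescales $\mu$ and translates $(y,\eta)$ by a constant vector of size $O(\mu)$. Neither affects the arguments below, so we give them for the CHKS kernel. Comparing eigenvalues shows that the zero set of $\Phi_\mu$ is then
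$$\Omega_\mu=\{(\mu w,\mu w^{-1})\mid w\in\operatorname{int}\mathcal K\}.$$
The next proposition describes the curvature of this manifold.

**Proposition 2.** *At $(y,\eta)=(\mu w,\mu w^{-1})$, the tangent space of $\Omega_\mu$ consists of the vectors*
$$Ju:=(Q(w^{1/2})u,\,-Q(w^{-1/2})u),\qquad u\in V.$$
*The normal space is $W(y,\eta)$. Each $(a,b)$ in it equals $\nabla\Phi_\mu(y,\eta)\sigma$ with $\sigma=a+b$, and satisfies*
$$m:=Q(w^{1/2})a=Q(w^{-1/2})b.$$
*For every $C^2$ curve $\omega$ in $\Omega_\mu$ with $\omega(0)=(y,\eta)$ and $\omega'(0)=Ju$,*
$$\chi(u):=\frac2\mu\langle m,u^2\rangle=\langle(a,b),\omega''(0)\rangle=-\langle\sigma,\Phi_\mu''(y,\eta)[Ju,Ju]\rangle.\tag{7}$$

*Proof.* The identity
$$\Phi_\mu(y+s,\eta+s)=\Phi_\mu(y,\eta)+s\tag{8}$$
shows that $\Phi_\mu'$ is onto and that the two components of $\nabla\Phi_\mu\sigma$ sum to $\sigma$. The curve
$$\bigl(Q(w^{1/2})(\mu e+tu),\ \mu^2Q(w^{-1/2})(\mu e+tu)^{-1}\bigr)$$
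lies in $\Omega_\mu$ for small $t$. Its velocity is $Ju$ and its acceleration is $(0,2Q(w^{-1/2})u^2/\mu)$. The vectors $Ju$ fill the tangent space by a dimension count. Orthogonality to all of them means $b_{ij}=w_iw_ja_{ij}$, which is (1).

Differentiating $\Phi_\mu(\omega(t))=0$ twice gives the last equality in (7). The middle expression thus depends only on the velocity, and the displayed curve evaluates it. □

Under A1, let $s^k$ be the value of $\Phi_{\mu_k}$ at the $k$th point, and set
$$(y^k,\eta^k):=F(v^k)+\tau_kr^k-(s^k,s^k),\qquad(a^k,b^k):=\nabla\Phi_{\mu_k}(y^k,\eta^k)\sigma^k.$$
By (8), $(y^k,\eta^k)\in\Omega_{\mu_k}$, and the shift by $(s^k,s^k)$ leaves the derivatives of $\Phi_{\mu_k}$ unchanged. Since $(y^k,\eta^k)\to F(v^*)$, the point $v^*$ is feasible. Moreover,
$$\nabla f(v^k)+\nabla G(v^k)\nu^k+\nabla H(v^k)\xi^k-\nabla F(v^k)(a^k,b^k)\to0.\tag{9}$$
We write $w^k,m^k,J_k,\chi_k$ for the corresponding objects of Proposition 2.

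## 4 Optimality conditions at limit points

### 4.1 R-stationarity under LICQ

We begin at the vertex of an irreducible cone. In Case 1 below, positivity on squares forces a multiplier into the cone, as in the analysis of squared slack variables [12]. Case 2 is the source of the gain over M-stationarity.

**Proposition 3.** *Let $V$ be simple. Suppose that $(y^k,\eta^k)\in\Omega_{\mu_k}$ tends to $(0,0)$, that $(a^k,b^k)\in W(y^k,\eta^k)$ tends to $(a,b)$, and that for some constant $C$,*
$$\chi_k(u)\ge-C\|J_ku\|^2\tag{10}$$
*for all $u$ and $k$. Then $(a,b)\in R(0,0)$.*

*Proof.* We first show that $a\in\mathcal K$ or $b\in\mathcal K$. Put $\rho_k:=\|(y^k,\eta^k)\|$. Since $y^k\circ\eta^k=\mu_k^2e$, the ratio $\mu_k/\rho_k$ is bounded. Pass to a subsequence with $\mu_k/\rho_k\to\hat\mu$ and $(y^k,\eta^k)/\rho_k\to(\hat y,\hat\eta)\ne0$.

*Case 1. $\hat\mu>0$.* Here $w^k$ converges in $\operatorname{int}\mathcal K$, so $J_k$ is bounded and $m^k$ has a limit $m$. Multiplying (10) by $\mu_k$ and passing to the limit gives $\langle m,u^2\rangle\ge0$ for all $u$. Hence $m\in\mathcal K$, and both $a$ and $b$ lie in $\mathcal K$.

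*Case 2. $\hat\mu=0$.* Now $(\hat y,\hat\eta)\in\Omega$ and $(a,b)\in W(\hat y,\hat\eta)$. Equation (1) with $i=j$ gives $\langle a,\hat y\rangle=\langle b,\hat\eta\rangle=0$.

For $X\in\mathfrak g$, the curve $(e^{tX}y^k,e^{-tX^*}\eta^k)$ lies in $\Omega_{\mu_k}$. Its velocity is orthogonal to $(a^k,b^k)$ and has norm $O(\rho_k)$. Apply (7) and (10), divide by $\rho_k$, and pass to the limit. This yields
$$\langle a,X\hat y\rangle=\langle b,X^*\hat\eta\rangle,\qquad\langle a,X^2\hat y\rangle+\langle b,(X^*)^2\hat\eta\rangle\ge0.\tag{11}$$
If $X$ is replaced by $X+tI$, the left side of the inequality becomes an affine function of $t\in\Re$ with slope $4\langle a,X\hat y\rangle$. Therefore
$$\langle a,X\hat y\rangle=\langle b,X^*\hat\eta\rangle=0\qquad(X\in\mathfrak g).$$
Taking $X=D(p,q)$ in (11) and using Property 1(6), we obtain
$$\langle Q(p)a,Q(q)\hat y\rangle+\langle Q(q)b,Q(p)\hat\eta\rangle\ge0.$$
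For a primitive idempotent $p$ we have $Q(p)x=\langle x,p\rangle p/\|p\|^2$. Thus all primitive idempotents $p,q$ satisfy
$$\langle p,q\rangle\bigl(\langle a,p\rangle\langle\hat y,q\rangle+\langle b,q\rangle\langle\hat\eta,p\rangle\bigr)\ge0.$$

Suppose that neither $a$ nor $b$ is in $\mathcal K$. Then $\langle a,p\rangle<0$ and $\langle b,q\rangle<0$ on a nonempty open set of such pairs $(p,q)$. The other inner products in the last display are nonnegative, so on that set
$$\langle p,q\rangle\bigl(\langle\hat y,q\rangle+\langle\hat\eta,p\rangle\bigr)=0.$$
By analyticity and connectedness, this holds for all pairs. Setting $q=p$ gives $\hat y+\hat\eta=0$, a contradiction.

By symmetry we may now assume $a\in\mathcal K$. By Property 1(5), $D(a^k,b^k)$ is similar to $D(m^k,m^k)=2L((m^k)^2)$. Hence all eigenvalues of the limit $D(a,b)$ are real and nonnegative. For $t>0$, the same property shows that $D(a+te,b)$ is similar to $2L(Q((a+te)^{1/2})b)$. Letting $t\downarrow0$, we find that $D(a,b)$ and $2L(Q(a^{1/2})b)$ have the same characteristic polynomial. Consequently $Q(a^{1/2})b\in\mathcal K$, and so $Q(a)b\in\mathcal K$. □

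To reach a general limit point, we must control the curvature contributed by the nondegenerate eigenvalues. This is done in the proof of the main convergence theorem.

**Theorem 1.** *Let $g$ be hyperbolic and $\tau_k=0$, and assume A1–A3. Then $(\nu^k,\xi^k,a^k,b^k)$ converges, and its limit satisfies (3) at $v^*$ with $(a,b)\in R(F(v^*))$. In particular, $v^*$ is R-stationary.*

*Proof.* Take any subsequence along which the common frames $\{c_i^k\}$ and the eigenvalues of $y^k,\eta^k$ converge. Let $\mathcal B$ be the set of indices with $y_i^k\to0$ and $\eta_i^k\to0$. Put
$$V_k:=V\Bigl(\sum_{i\in\mathcal B}c_i^k\Bigr),\qquad Z_k:=\bigl(J_k(V_k^\perp)\bigr)^\perp.$$
The space $Z_k$ is defined by the equations (1) at $(y^k,\eta^k)$ with $\{i,j\}\not\subseteq\mathcal B$. It contains $(a^k,b^k)$ and $V_k\times V_k$. Every limit of vectors from the spaces $Z_k$ belongs to $W(F(v^*))$.

*Step 1. The multipliers are bounded.* For $\nu$ supported on $\mathcal I_*$ and $\zeta\in Z_k$, define
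$$\Lambda_k(\nu,\xi,\zeta):=\nabla G(v^k)\nu+\nabla H(v^k)\xi-\nabla F(v^k)\zeta.$$
The smallest singular value of $\Lambda_k$ is bounded away from zero for large $k$, since otherwise a limit of unit vectors would contradict A3. As $\mathcal I_k\subseteq\mathcal I_*$ eventually, (9) shows that the multipliers are bounded. Pass to a subsequence along which they converge. The limit satisfies (3) with $(a,b)\in W(F(v^*))$.

*Step 2. Inequality (10) holds on $V_k$.* The adjoints $\Lambda_k^*$ have uniformly bounded right inverses. Given $u\in V_k$, we can therefore find $d$ with $\|d\|\le C_1\|J_ku\|$ and
$$G_i'(v^k)d=0\ \ (i\in\mathcal I_*),\qquad H'(v^k)d=0,\qquad F'(v^k)d=J_k\hat u,\quad\hat u-u\in V_k^\perp.$$
The constants here and below are independent of $k$ and $u$. This $d$ is admissible in A2. Apart from $\chi_k(\hat u)$, all terms of $\nabla^2\mathcal L[d,d]$ are $O(\|d\|^2)$. Hence
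$$\chi_k(\hat u)\ge-C_2\|J_ku\|^2,\qquad\|J_k\hat u\|\le C_2\|J_ku\|.$$

We compare $\chi_k(\hat u)$ with $\chi_k(u)$, omitting the index $k$. By Property 1(1), their difference is a sum of boundedly many terms
$$\frac2\mu\langle m_{ij},\hat u_{jl}\circ\hat u_{li}\rangle\tag{12}$$
in which at least one of $i,j,l$ lies outside $\mathcal B$. Put $\theta_{ij}:=\exp(-\frac12|\log w_i+\log w_j|)$. The definitions of $m$ and $J$ give
$$\|m_{ij}\|\le\theta_{ij}\|(a,b)\|,\qquad\|\hat u_{ij}\|\le\theta_{ij}\|J\hat u\|.$$
By the triangle inequality,
$$\theta_{ij}\theta_{jl}\theta_{li}\le e^{-|\log w_i|}=\frac{\mu}{\max\{y_i,\eta_i\}}.$$
The same bound holds with $j$ or $l$ on the right. For an index outside $\mathcal B$, the denominator stays away from zero. Each term (12) is thus $O(\|J\hat u\|^2)$, which proves (10) for $u\in V_k$.

*Step 3. Passage to the limit.* Fix the frame, and let $c'$ be a block of the degenerate idempotent of $F(v^*)$. By Step 2, the components of $y^k,\eta^k,a^k,b^k$ in the simple algebra $V(c')$ satisfy the hypotheses of Proposition 3. Hence (2) holds for every block.

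By A3, at most one multiplier satisfies (3) with $(a,b)\in W(F(v^*))$. Every subsequence has a further subsequence converging to it, so the whole sequence converges. □

**Remark 1.** The bound on $\Lambda_k$ uses only A3 and the convergence of the points. It gives the ordinary LICQ for $\mathrm P_{\mu_k}$ at feasible points $v^k\to v^*$, for large $k$. Under A3, local minimizers of $\mathrm P_{\mu_k}$ converging to $v^*$ therefore eventually satisfy A1 and A2 with $\varepsilon_k=\Gamma=0$.

### 4.2 Exactness of the condition

The next theorem shows that $R$ cannot be replaced by a smaller set at any point of $\Omega$.

**Theorem 2.** *Let $(y^*,\eta^*)\in\Omega$ and $(a,b)\in R(y^*,\eta^*)$. There is a $C^\infty$ function $f$ on $V\times V$ with $\nabla f(y^*,\eta^*)=(a,b)$ such that $(y^*,\eta^*)$ is a limit of strict local minimizers of $f$ on $\Omega$. This problem satisfies A3. For every kernel, $(y^*,\eta^*)$ is also a limit of local minimizers of $\mathrm P_{\mu_k}$ for some $\mu_k\downarrow0$.*

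*Proof.* Assumption A3 holds because $F$ is the identity and there are no other constraints. The feasible sets of $\mathrm P_0$ and $\mathrm P_\mu$ are parametrized by $z=y-\eta$, and the objectives converge locally uniformly in $z$. Each strict local minimizer of $\mathrm P_0$ is therefore approached by local minimizers of $\mathrm P_\mu$. The last assertion follows from the first by a diagonal choice. It remains to construct $f$.

*Case 1. $(y^*,\eta^*)=(0,0)$.* By summing over ideals we may assume that $V$ is simple, and by symmetry that $a,Q(a)b\in\mathcal K$. Let $c_0$ be the spectral idempotent of $a$ for the eigenvalue zero. If $c_0=0$, then $b\in\mathcal K$, and we take $f=\langle a,y\rangle+\langle b,\eta\rangle+\|(y,\eta)\|^2$.

Otherwise put $t=t(y):=\langle y,c_0\rangle/\|c_0\|^2$ and
$$f:=\langle a,y\rangle+\langle b+te,\eta\rangle+\|y-tc_0\|^2+\|\eta\|^2+e^{-1/t^2}\sin^2(\pi/t),$$
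where the last term is zero at $t=0$. Then $\nabla f(0,0)=(a,b)$ and $f(c_0/j,0)=0$ for $j=1,2,\dots$.

As $(y,\eta)\to(c_0/j,0)$ in $\Omega$, the accumulation points of $\eta/\|\eta\|$ lie in $\mathcal K\cap V(e-c_0)$, where $\langle b,\cdot\rangle\ge0$. Since $t\to1/j>0$, we have $\langle b+te,\eta\rangle\ge0$ near this point. All five terms of $f$ are then nonnegative, and they vanish together only at $(c_0/j,0)$. These points are the required strict local minimizers.

*Case 2. General $(y^*,\eta^*)$.* Let $c$ be the degenerate idempotent. Case 1 in $V(c)$ gives a function $f_0$ with $\nabla f_0(0)=(Q(c)a,Q(c)b)$ and strict local minimizers $p_j\to0$.

For $z=y-\eta$ near $z^*=y^*-\eta^*$, group the eigenvalues of $z$ according to whether they are near a positive, negative or zero eigenvalue of $z^*$. Let $y^+$ and $-\eta^+$ be the parts of $z$ in the first two groups, and let $c(z)$ be the idempotent of the third. These depend smoothly on $z$ by Cauchy's integral formula.

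A local section of the action of $\mathcal A$ provides $O\in\mathcal A$, depending smoothly on $c(z)$, with $Oc(z)=c$ and with $O=I$ when $c(z)=c$. Define
$$\pi:=(Q(c)Oy,\,Q(c)O\eta),\qquad E:=(y,\eta)-(y^+,\eta^+)-O^{-1}\pi,$$
$$f:=f_0(\pi)+\|(y^+,\eta^+)-(y^*,\eta^*)\|^2+\langle(a,b),E\rangle,$$
and extend $f$ by a cutoff. Near $(y^*,\eta^*)$, points of $\Omega$ satisfy $E=0$ and $\pi\in\Omega$. Hence $(y^*,\eta^*)+p_j$ is a strict local minimizer for large $j$.

At $(y^*,\eta^*)$ we have $\pi=0$, so the two terms of $\nabla f$ containing the derivative of $\pi$ cancel. The map $(y^+,\eta^+)$ takes values in $\Omega$, so its directional derivatives and their negatives are tangent to $\Omega$. Their components in $V(c)$ therefore vanish, and by (5) they are orthogonal to $(a,b)$. Thus $\nabla f(y^*,\eta^*)=(a,b)$. □

### 4.3 M-stationarity without LICQ

Bounded multipliers cannot replace A3 in Theorem 1. Take $\mathcal K=\Re^2_+$ and minimize $y_1+\eta_1-8(y_2+\eta_2)$ subject to $y-\eta=(4x,x)$ and $(y,\eta)\in\Omega$. The smoothed objective
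$$\sqrt{16x^2+4\mu^2}-8\sqrt{x^2+4\mu^2}$$
has a strict local minimum at $x=0$, with multipliers independent of $\mu$. At the limit, (3) requires $a=(1+\xi_1,-8+\xi_2)$, $b=(1-\xi_1,-8-\xi_2)$ and $4\xi_1+\xi_2=0$. M-stationarity would force $\xi_2=\pm8$, and then $a_1b_1=-3$, which it forbids.

The elastic variable removes this difficulty.

**Theorem 3.** *Let $g$ be hyperbolic, $\tau_k>0$ and $\mu_k/\tau_k^2\to0$. Assume A1 and A2. If the multipliers have a bounded subsequence, then $v^*$ is M-stationary. Under A4 the multipliers are bounded.*

*Proof.* Apply A2 to $d=(0,J_ku/\tau_k)$. By (7),
$$\langle m^k,u^2\rangle\ge-\frac{(1+\Gamma)\mu_k}{2\tau_k^2}\|J_ku\|^2.\tag{13}$$
Let $\rho_k:=\max\{1,\|(\nu^k,\xi^k,a^k,b^k)\|\}$. We claim that every accumulation point $(a,b)$ of $(a^k,b^k)/\rho_k$ lies in $M(F(v^*))$.

Passing to a subsequence and fixing the frame, we may assume that each $w_i^k$ converges in $[0,\infty]$. Let $I_+,I_0,I_-$ collect the indices whose limit is infinite, finite and positive, or zero, respectively. Put $c:=\sum_{i\in I_0}c_i$.

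Divide (13) by $\rho_k$ and take $u\in V(c)$. As in Case 1 of Proposition 3, we get $Q(c)a,Q(c)b\in\mathcal K$. From $b^k_{ij}=w_i^kw_j^ka^k_{ij}$ we also get
$$a_{ij}=0\quad(i\in I_+,\ j\notin I_-),\qquad b_{ij}=0\quad(i\in I_-,\ j\notin I_+).$$

Set $\bar y^k:=\sum_{i\in I_+}y_i^kc_i$ and $\bar\eta^k:=\sum_{i\in I_-}\eta_i^kc_i$. This pair lies in $\Omega$ and tends to $F(v^*)$, since the omitted eigenvalues are $O(\mu_k)$. Let $(\bar a^k,\bar b^k)$ agree with $(a^k,b^k)/\rho_k$ on the spaces $V_{ij}$ with $i\in I_+$ and $j\in I_-$, and with $(a,b)$ on all other Peirce spaces. Since $y_i^ka_{ij}^k=\eta_j^kb_{ij}^k$, formulas (1) and (4) give $(\bar a^k,\bar b^k)\in S(\bar y^k,\bar\eta^k)$. These vectors tend to $(a,b)$, which proves the claim.

If $\rho_k$ is bounded along a subsequence, (9) now gives M-stationarity. If $\rho_k\to\infty$ along a subsequence, dividing (9) by $\rho_k$ gives a nonzero solution of (6) that is excluded by A4. □

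## 5 Choice of the kernel

We first show that Theorem 1 fails for $g(t)=\log(1+e^t)$, the second kernel suggested in [4]. Let $\mathcal K=\mathcal K^3$, and minimize $a^\top y+b^\top\eta$ over $\Omega$, where
$$a=(15,-12,10),\qquad b=(15,12,10).$$
Write $y-\eta=\mu(x,\rho\cos\theta,\rho\sin\theta)$ and $\phi(t):=2g(t)-t$. The objective of $\mathrm P_\mu$, divided by $\mu$, is
$$\tfrac{15}2\bigl(\phi(x+\rho)+\phi(x-\rho)\bigr)+5\sin\theta\,\bigl(\phi(x+\rho)-\phi(x-\rho)\bigr)-12\rho\cos\theta.$$
At $(x,\rho,\theta)=(0,\log9,0)$ its gradient vanishes, and its Hessian
$$\begin{pmatrix}2.7&0&8\\0&2.7&0\\8&0&12\log9\end{pmatrix}$$
is positive definite. These strict local minimizers converge to the origin, although neither $a$ nor $b$ lies in $\mathcal K$.

The last theorem shows that such behavior occurs for every kernel that is not hyperbolic.

**Theorem 4.** *Let $\mathcal K$ be a nonpolyhedral symmetric cone and let $g$ be a kernel. The following are equivalent.*

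1. *The kernel $g$ is hyperbolic.*
2. *For every problem $\mathrm P_0$ over $\mathcal K$, each limit of local minimizers of $\mathrm P_{\mu_k}$, $\mu_k\downarrow0$, at which A3 holds is R-stationary.*
3. *Every such limit is M-stationary.*

*Proof.* Theorem 1 and Remark 1 give $1\Rightarrow2$, and Proposition 1 gives $2\Rightarrow3$. Assume statement 3.

*Step 1. A family of linear test problems.* Let $c=c_1+c_2$, where $c_1,c_2$ are orthogonal primitive idempotents in one simple ideal. For $a,b\in V(c)$, consider
$$\min\ \langle a,y\rangle+\langle b,\eta\rangle\quad\text{s.t.}\quad y-\eta=x+e-c,\quad(y,\eta)\in\Omega,$$
with variables $(x,y,\eta)\in V(c)\times V\times V$. Let $v^*:=(0,e-c,0)$.

In both (3) and (6), the $x$-equation gives $Q(c)\xi=0$, while membership of the cone multiplier in $W(e-c,0)$ gives $\xi\in V(c)$. Hence $\xi=0$. It follows that A3 holds, and that $v^*$ is M-stationary exactly when $(a,b)\in M(e-c,0)$.

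The objective of $\mathrm P_\mu$ is $\mu\psi(x/\mu)$, where
$$\psi(x):=\langle a+b,P_{\mathcal K,1}(x)\rangle-\langle b,x\rangle,\qquad x\in V(c).$$
A local minimizer of $\psi$ gives local minimizers of $\mathrm P_\mu$ tending to $v^*$. By statement 3, its existence implies $(a,b)\in M(e-c,0)$. We claim more:
$$\text{if $\psi$ has a strict local minimizer, then }a,b\in\mathcal K.\tag{14}$$

Define the polynomials $\delta(a):=\frac12\bigl((\operatorname{tr}a)^2-\operatorname{tr}(a^2)\bigr)$ and
$$\Delta(a,b):=\delta(a)\delta(b)\bigl((\operatorname{tr}(a\circ b))^2-4\delta(a)\delta(b)\bigr).$$
Let $(y,\eta)\in\Omega$ be near $(e-c,0)$. Exactly two eigenvalues of $y$, say $y_1$ and $y_2$, are small, and the sum $\bar c$ of their frame elements is near $c$. Let $(\bar a,\bar b)$ be the components in $V(\bar c)$ of an element of $S(y,\eta)$.

If $y_1,y_2,\eta_1,\eta_2$ all vanish, then $\bar a,\bar b\in\mathcal K$. Otherwise we may assume by symmetry that $y_1>0$, so that $\bar a_{11}=0$ by (1). There are two possibilities.

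- If $\eta_2=0$, then $\bar a_{12}=0$, and $\delta(\bar a)=0$.
- If $\eta_2>0$, then $\bar b_{22}=0$ and $\bar a_{12}$ is a multiple of $\bar b_{12}$. Hence $(\operatorname{tr}(\bar a\circ\bar b))^2=\operatorname{tr}(\bar a_{12}^2)\operatorname{tr}(\bar b_{12}^2)=4\delta(\bar a)\delta(\bar b)$.

Passing to the limit, every pair in $M(e-c,0)\cap V(c)^2$ lies in $\mathcal K\times\mathcal K$ or satisfies $\Delta=0$.

If (14) failed, $\psi$ would retain a local minimizer under all small changes of $(a,b)$. Then $\Delta$ would vanish on a nonempty open subset of $V(c)^2$. This is impossible, because $\Delta(c_1+c_2,c_1-c_2)=-4$.

*Step 2. A two-point inequality.* Since $g$ is only $C^1$, we work with
$$\kappa(t):=\liminf_{h\to0}\frac{g(t+h)-g(t)-g'(t)h}{h^2}\in[0,\infty],\qquad\Theta:=\{t\mid\kappa(t)>0\}.$$
For $s<t$ in $\Theta$, put
$$\ell:=t-s,\qquad\bar g:=\frac{g(t)-g(s)}\ell,\qquad A:=g'(t)-\bar g,\qquad B:=\bar g-g'(s).$$
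As $g$ is not affine on $[s,t]$, we have $A,B>0$ and $0<\bar g<1$. We shall prove
$$\frac{\kappa(t)\,\ell B}{A^2}\le\min\left\{\frac{g'(t)g'(s)}{\bar g^2},\ \frac{(1-g'(t))(1-g'(s))}{(1-\bar g)^2}\right\}.\tag{15}$$

Identify $V(c)$ with the algebra of $\mathcal K^n$. Its inner product is the standard one up to a positive factor, which we ignore. Write
$$[p,q;\omega]:=(p+q,\ p-q,\ 2\omega),\qquad\omega\in\Re^{n-2}.$$
For $p,q\ge0$, this vector lies in $\mathcal K^n$ exactly when $\|\omega\|^2\le pq$.

Choose $0<k_1<\kappa(t)$, $0<k_2<\kappa(s)$ and $0<\lambda<k_1\ell B/A^2$. For $\epsilon>0$ and $\|\omega\|^2=\epsilon\lambda$, define $a,b$ by
$$a+b=[\epsilon,1;\omega],\qquad b=[\epsilon g'(t),\,g'(s);\,\bar g\omega].$$
Use the local coordinates $(h_1,h_2,\theta)$ given by
$$x=(t+h_1)u_++(s+h_2)u_-,\qquad u_\pm:=\tfrac12\bigl(1,\pm\sqrt{1-\|\theta\|^2},\pm\theta\bigr).$$
We have
$$\langle[p,q;\omega],u_+\rangle=p+\omega^\top\theta-\tfrac14(p-q)\|\theta\|^2+O(\|\theta\|^4),$$
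and the inner products with $u_+$ and $u_-$ sum to $p+q$.

Near the coordinate origin, $g(t+h_1)$ and $g(s+h_2)$ enter $\psi$ with positive coefficients. We bound them below by $g(t)+g'(t)h_1+k_1h_1^2$ and $g(s)+g'(s)h_2+k_2h_2^2$. The linear terms cancel, and up to terms of third order the increment of $\psi$ is at least
$$\epsilon k_1h_1^2+k_2h_2^2+(Ah_1+Bh_2)\,\omega^\top\theta+\frac\ell4(\epsilon A+B)\|\theta\|^2.$$
Completing squares shows that this form is positive definite if
$$\lambda\bigl(A^2/k_1+\epsilon B^2/k_2\bigr)<\ell(\epsilon A+B),$$
which holds for small $\epsilon$. By (14), $a,b\in\mathcal K$. This says precisely that $\lambda$ is at most the right side of (15). Taking the supremum over $\lambda$ and $k_1$ proves (15).

*Step 3. Two differential inequalities.* We use an elementary comparison fact. If $\Psi$ is $C^2$ and $2\kappa\le\Psi''$ on an open interval, then $g-\Psi$ is concave there. Otherwise $g-\Psi$ minus a suitable strictly convex quadratic would have an interior local minimum, at which $2\kappa>\Psi''$. In particular, $g'$ is constant on every open interval disjoint from $\Theta$, so $\Theta\ne\emptyset$.

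Suppose that $s_0:=\inf\Theta$ is finite. Then $g'=0$ on $(-\infty,s_0]$, so $s_0\notin\Theta$. Fix $t\in\Theta$ and let $s\downarrow s_0$ in $\Theta$. The quantities $A,B,\bar g,\ell$ have positive limits, while the first bound in (15) tends to zero. This is a contradiction. Hence $\Theta$ is unbounded below, and $g'>0$ everywhere.

Now fix $t\in\Theta$ and let $s\to-\infty$ in $\Theta$. Then $\bar g\to0$ and $A\to g'(t)$. By monotone convergence,
$$\ell B=\int_s^t(g'(x)-g'(s))\,dx\to g(t)-g(-\infty).$$
The second bound in (15) shows that $g(-\infty)$ is finite. Subtracting this constant does not affect (15), so we assume $g(-\infty)=0$. Then $g>0$ and $\ell\bar g\to g(t)$. Put
$$\gamma:=\liminf_{s\to-\infty,\ s\in\Theta}s^2g'(s)\in[0,\infty].$$
The two bounds in (15) yield
$$\kappa\le\frac{(g')^2(1-g')}{g},\qquad\kappa\le\gamma\,\frac{(g')^3}{g^3}.\tag{16}$$
Both are trivial outside $\Theta$, so they hold on $\Re$.

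*Step 4. Identification of $g$.* By the first inequality in (16) and the comparison fact, $g'$ is locally Lipschitz, and $g''=2\kappa$ almost everywhere. The function $N:=g^2(1-g')/g'$ then satisfies
$$N'=2g(1-g')-g^2g''/(g')^2\ge0$$
almost everywhere. Thus $N$ is nondecreasing, with a limit $N_0\in[0,\infty)$ at $-\infty$. It is positive near $-\infty$, where $(-1/g)'=(1-g')/N\to1/N_0\in(0,\infty]$. Hence $|s|g(s)\to N_0$. Since $g(s)=\int_{-\infty}^sg'$, it follows that
$$\liminf_{s\to-\infty}s^2g'(s)\le N_0.$$
For very negative $s$, let $s'$ be the least point of the closure of $\Theta$ with $s'\ge s$. Then $g'(s')=g'(s)$, $|s'|\le|s|$, and $s'\to-\infty$ with $s$. By continuity of $g'$, we conclude that $\gamma\le N_0$.

By the second inequality in (16), the function $(1-g')/g'-\gamma/g^2$ is nondecreasing. It tends to zero at $+\infty$, so it is nonpositive, that is, $N\le\gamma$. Altogether,
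$$N\le\gamma\le N_0\le N.$$
Therefore $N\equiv\gamma>0$, which means $(g-\gamma/g)'=1$. Hence $g-\gamma/g=t-\alpha$ for some $\alpha$. Solving for $g>0$ and restoring the subtracted constant shows that $g$ is hyperbolic. □

## 6 Concluding remarks

For $C^2$ data, under LICQ and a lower bound on the reduced Hessians, we have determined exactly which multipliers can occur at limits of CHKS smoothing. For nonpolyhedral symmetric cones the resulting condition is stronger than M-stationarity, and no other kernel, apart from shifts and rescalings, guarantees even M-stationarity.

These conclusions use second-order information, which [4] does not require. The example in Section 3 shows that this cannot be avoided. Our convergence theorems describe accumulation points and do not assert that they exist. Without LICQ we obtain only M-stationarity, and only for the elastic problem. Finally, Theorem 4 concerns smoothings generated by a convex scalar kernel, and we do not know whether it extends to other smooth approximations of the projection.
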